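\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A note on the spectral gap of the edge flip walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the spectral gap bound of Bernstein and Tetali for the edge flip walk on a Markov equivalence class, and remove its factor $\Theta^3$. The proof uses no decomposition or comparison theorem. The original argument describes the state space as a union of products of permutohedra, and we prove the bound on this union for every connected chordal graph. The union is the whole state space when no two separators are nested. In general it is not, and we show that the bound as printed is then false. A separate argument recovers a condition for polynomial time mixing on all chordal graphs.

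Keywords: Markov equivalence class; chordal graph; spectral gap
\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) specifies a statistical model through conditional independence relations, and DAGs that specify the same model are {\em Markov equivalent}. A {\em $v$-structure} is a pair of arrows $a\to c\leftarrow b$ with $a$ and $b$ not adjacent. Sampling a DAG from an equivalence class reduces to sampling an acyclic orientation without $v$-structures of a connected chordal graph $G$~\cite{AMP}. These orientations are the vertices of a graph $H_G$, in which two are adjacent when they differ on one edge. The {\em edge flip walk} is the random walk on $H_G$.

The main theorem of Bernstein and Tetali~\cite[Theorem 13]{BT} asserts that
\begin{equation}\label{printed}
\Gap(H_G)\ \geq\ \frac{2(1-\cos(\pi/t_{\max}))}{o_G\,\Theta^3\,(|G|-|T|)\,\diam(T)}.
\end{equation}
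Here $T$ is a clique tree of $G$, $t_{\max}$ is the size of a largest clique, and $\Theta\geq1$ is described both as the maximum degree of $T$ and as the largest number of overlapping cliques. The ratio $o_G$ is recalled in \eqref{og} below. Their proof covers $H_G$ by products of permutohedra, one for each maximal clique. It then applies the decomposition theorem of Madras and Randall~\cite{MR}, constructs a Markov chain on $T$, and compares that chain with another by the method of Diaconis and Saloff-Coste~\cite{DSC}.

The statement needs a correction. Contrary to \cite[Proposition 9]{BT}, the products need not cover $H_G$, and \eqref{printed} is false for some chordal graphs. The graph that the original argument analyzes is the union $H_G^T$ of the products.

Section~\ref{main} contains the whole of the new proof. It establishes the bound for $H_G^T$, for every $G$ and $T$ and without the factor $\Theta^3$. This gives \eqref{printed} whenever the description of $H_G$ in \cite{BT} is correct. The idea is that the means of a function on two neighboring products can be compared using only flips of edges that lie in one of the two cliques and not in the other. Along a path in $T$, an edge of $G$ is of this kind at most twice. Section~\ref{nested} treats the graphs that the original argument misses. It gives a counterexample to \eqref{printed} and proves a bound for all chordal graphs with a corrected $o_G$. That bound has $8|T|^4$ in place of $\Theta^3\diam(T)$, so it restores the condition for polynomial mixing but not the exact form of \eqref{printed}.

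We know of no proof of the bound besides the one in \cite{BT}. Splitting a variance into parts within and between pieces is standard, and underlies \cite{MR} and the work of Jerrum, Son, Tetali, and Vigoda~\cite{JSTV}. The gap of the permutohedron is due to Bacher~\cite{Ba}. Wien\"obst, Bannach, and Li\'skiewicz~\cite{WBL}, building on He, Jia, and Yu~\cite{HJY}, sample exactly in polynomial time without a Markov chain. We reprove and use two facts from their work: every orientation begins with a maximal clique, and the orientations beginning with a given clique form a product set.

\section{Edge Flips Along a Clique Tree}\label{main}

Let $G$ be a connected chordal graph, and let $\Omega$ be the vertex set of $H_G$. Fix a {\em clique tree} $T$: a tree on the maximal cliques $t_i$ of $G$ in which the cliques containing any given vertex form a subtree. Every connected chordal graph has one~\cite{BP}. The {\em separators} are the intersections of cliques adjacent in $T$. We assume $|T|\geq2$, since $o_G$ is undefined otherwise. Complete graphs are covered by Lemma~\ref{perm}.

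For a real function $f$ on the vertices of a graph $H$, let $\cE_H(f)$ be the sum of $(f(x)-f(y))^2$ over the edges $xy$ of $H$. The gap $\lambda(H)$ of the Laplacian is the largest constant with
\[ \lambda(H)\,\min_c\sum_x (f(x)-c)^2\leq \cE_H(f)\qquad\text{for all } f. \]
A walk that makes each available flip with probability, or rate, $p$ has spectral gap $p\lambda(H)$. The computation in \cite{BT} uses $p=1/(|G|-|T|)$, so \eqref{printed} says that
\[ \lambda(H_G)\geq \frac{\gamma}{o_G\,\Theta^3\diam(T)},\qquad\text{where }\gamma=2(1-\cos(\pi/t_{\max})). \]
(For the walk that proposes a uniformly random edge of $G$, the factor $|G|-|T|$ in \eqref{printed} must be read as $|E(G)|$. On a path with $n$ vertices that walk has gap of order $n^{-3}$, while \eqref{printed} would give $n^{-2}$.)

Root $T$ at $t_i$. The {\em residual} $R_j$ of a clique $t_j$ is the part of $t_j$ outside its parent, with $R_i=t_i$. The residuals partition the vertices, since each vertex lies in the residual of the highest clique containing it. Likewise, if $t_j$ is the highest clique containing an edge, that edge lies inside $R_j$ or joins $t_j\setminus R_j$ to $R_j$.

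\begin{defn}
The {\em piece} $A_i$ consists of the orientations obtained by ordering each residual $R_j$ linearly and directing all edges from $t_j\setminus R_j$ to $R_j$.
\end{defn}

These orientations are acyclic, because arrows between residuals point down the tree. They have no $v$-structure, because the parents of a vertex of $R_j$ lie in $t_j$. Swapping two consecutive vertices of a residual flips one edge. We may therefore regard $A_i$ as a subgraph of $H_G$ that is a Cartesian product of permutohedra. Let $H_G^T$ be the union of these subgraphs.

Suppose $t_i$ and $t_j$ are adjacent in $T$, with separator $S$. Let $F_{ij}$ be the set of orientations in $A_i$ whose order on $t_i$ begins with the vertices of $S$. Moving the root to $t_j$ only replaces the residuals $t_i$ and $t_j\setminus S$ by $t_i\setminus S$ and $t_j$, so $F_{ij}=F_{ji}$. In the notation of \cite{BT}, $A_i=H_{t_i}\times D_i$ and $F_{ij}=H_{t_i\cap t_j}\times D_{i,j}$, and
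\begin{equation}\label{og}
o_G=\frac1w\sum_i|A_i|,\qquad\text{where } w=\min_{t_it_j\in E(T)}|F_{ij}|.
\end{equation}
Since $\emptyset\neq S\neq t_i$, we also have
\begin{equation}\label{binom}
|A_i|=\binom{|t_i|}{|S|}\,|F_{ij}|\geq 2w.
\end{equation}

The following lemma is Bacher's bound~\cite{Ba} in product form, which \cite{BT} quotes. We include a proof for completeness. It combines the angle estimate of Kassabov~\cite{Ka} with the device of squaring the operator, as in Knabe~\cite{Kn}. See also Greaves and Zhu~\cite{GZ} for a projection argument for biased chains.

\begin{lem}\label{perm}
If $A$ is a Cartesian product of permutohedra, each on at most $t_{\max}$ letters, then $\lambda(A)\geq\gamma$.
\end{lem}
\begin{proof}
The graph $A$ is the Cayley graph of a product of symmetric groups, generated by adjacent transpositions $s$. Its Laplacian is $L=2\sum_sP_s$, where $P_sf(x)=(f(x)-f(xs))/2$ is an orthogonal projection. Put $a_s=\|P_sf\|$. If $s$ and $s'$ commute, then $\langle P_sf,P_{s'}f\rangle\geq0$. Otherwise write $s\sim s'$. Such a pair generates $S_3$. The two projections agree in its one-dimensional representations, and project onto lines at angle $\pi/3$ in its two-dimensional one. Summing over irreducible components with Cauchy--Schwarz gives $\langle P_sf,P_{s'}f\rangle\geq-a_sa_{s'}/2$. The unordered pairs $s\sim s'$ form paths on at most $t_{\max}-1$ vertices, whose adjacency eigenvalues are at most $2\cos(\pi/t_{\max})$. Hence
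\[ \|Lf\|^2\geq4\Big(\sum_sa_s^2-\sum_{s\sim s'}a_sa_{s'}\Big)\geq2\gamma\sum_sa_s^2=\gamma\langle f,Lf\rangle. \]
So every nonzero eigenvalue of $L$ is at least $\gamma$, which suffices as $A$ is connected.
\end{proof}

\begin{thm}\label{gap}
For every connected chordal graph $G$ and clique tree $T$ with $|T|\geq2$,
\[ \lambda(H_G^T)\geq\frac{2(1-\cos(\pi/t_{\max}))}{o_G\diam(T)}. \]
The same bound holds for $\lambda(H_G)$ whenever the pieces cover $\Omega$.
\end{thm}
\begin{proof}
Fix a function $f$ on $H_G^T$, and write $\cE=\cE_{H_G^T}(f)$ and $d=\diam(T)$. Let $m_i$ and $m_{ij}$ be the means of $f$ on $A_i$ and $F_{ij}$. Let $\cE_{ij}$ be the part of $\cE$ that comes from flipping edges of $G$ contained in $t_i$ but not in $t_j$. We claim that
\begin{equation}\label{step}
\gamma w\,(m_i-m_{ij})^2\leq\cE_{ij}.
\end{equation}
Let $\Gamma$ be the group of permutations of the vertices that preserve $S=t_i\cap t_j$ and each residual for the root $t_i$. It acts on the graph $A_i$ by renaming the entries of the linear orders, and $F_{ij}$ is an orbit. So the average $g$ of $f$ over $\Gamma$ has mean $m_i$ on $A_i$ and equals $m_{ij}$ on $F_{ij}$. By Lemma~\ref{perm}, the left side of \eqref{step} is at most $\cE_{A_i}(g)$. Swapping two consecutive vertices does not change $g$ if their transposition lies in $\Gamma$. The remaining swaps exchange a vertex of $S$ with one of $t_i\setminus S$, and $\Gamma$ permutes these swaps. Convexity now gives $\cE_{A_i}(g)\leq\cE_{ij}$, proving \eqref{step}.

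Next take any path in $T$, labeled $t_0,\dots,t_r$ with $1\leq r\leq d$. The sequence $m_0,m_{01},m_1,m_{12},\dots,m_r$ has $2r$ steps, which \eqref{step} bounds in terms of
\[ (e_1,\dots,e_{2r})=(\cE_{01},\cE_{10},\cE_{12},\cE_{21},\dots,\cE_{r,r-1}). \]
The cliques of the path that contain a given edge of $G$ are consecutive. So that edge contributes to at most two of the $e_k$, and to no other if it contributes to $e_1$ or to $e_{2r}$. Thus $2e_1+e_2+\dots+e_{2r-1}+2e_{2r}\leq2\cE$, and by Cauchy--Schwarz,
\[ \gamma w\,(m_0-m_r)^2\leq\Big(\sum_k\sqrt{e_k}\Big)^2\leq\Big(\tfrac12+(2r-2)+\tfrac12\Big)\,2\cE\leq(4d-2)\,\cE. \]

Let $c$ be halfway between the largest and smallest $m_i$, so that $\gamma w(m_i-c)^2\leq(d-\frac12)\cE$ for all $i$. By Lemma~\ref{perm} and \eqref{binom},
\[ \sum_{A_i}(f-c)^2=\sum_{A_i}(f-m_i)^2+|A_i|(m_i-c)^2\leq\frac{\cE}{\gamma}\Big(1+\big(d-\tfrac12\big)\frac{|A_i|}{w}\Big)\leq\frac{d\,\cE}{\gamma}\cdot\frac{|A_i|}{w}. \]
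Summing over $i$ proves the bound. If the pieces cover $\Omega$, then $H_G^T$ is a spanning subgraph of $H_G$, and $\lambda(H_G)\geq\lambda(H_G^T)$.
\end{proof}

\section{Nested Separators}\label{nested}

This section examines when the pieces cover $\Omega$ and what happens when they do not. None of it is used in Theorem~\ref{gap}.

Call a clique $S$ {\em initial} in $x\in\Omega$ if no arrow of $x$ enters $S$ from outside. An initial clique that is not a maximal clique of $G$ can be enlarged by the following {\em extension step}. Choose a component of the graph induced on the common neighbors of $S$, and add to $S$ a source $v$ of $x$ restricted to that component. All of $S$ points to $v$, so any further parent of $v$ would be adjacent to all of $S$ and would lie in the component. Hence $S\cup\{v\}$ is initial. The component determines $v$, since a shortest path between two sources would contain a $v$-structure. Starting from $\emptyset$, we see that every $x\in\Omega$ has an initial maximal clique.

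\begin{prop}\label{cover}
If no separator properly contains another, then the pieces cover $\Omega$.
\end{prop}
\begin{proof}
Let $t_i$ be initial in $x$, and root $T$ at $t_i$. If $x\notin A_i$, then for some $j\neq i$ there is an arrow $b\to s$ from $R_j$ to the separator $S=t_j\setminus R_j$. On the path from $t_i$ to $t_j$, let $t_k$ be the first clique whose intersection with the next one is contained in $S$. By hypothesis that intersection equals $S$, so $s\in t_k$. Let $W$ be the union of the cliques from $t_i$ to $t_k$, with $S$ removed. By the choice of $t_k$, the set $W$ is connected. It contains a neighbor of $s$, and it contains no neighbor of $b$, since $S$ separates $b$ from $W$.

Follow $b\to s$ by a shortest path in $W\cup\{s\}$ from $s$ to $t_i\setminus S$. The result is an induced path, so all its arrows point forward, as there is no $v$-structure. It starts outside $t_i$ and ends inside, which is impossible for an initial clique.
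\end{proof}

This applies to trees, $k$-trees, and block graphs. With \eqref{binom}, it also settles the case singled out in \cite[Corollary 14]{BT}.

\begin{cor}
If all maximal cliques have size $t$ and all separators have size $s$, then
\[ \lambda(H_G)\geq\frac{2(1-\cos(\pi/t))}{|T|\binom ts\diam(T)}. \]
\end{cor}

With nested separators, $o_G$ can miss an exponential bottleneck.

\begin{prop}\label{false}
For each $m\geq1$ there is a connected chordal graph $G$ on $6m+1$ vertices with $t_{\max}=3$, with $o_G=12m$ for every clique tree, and with $\lambda(H_G)\leq4(2/3)^m$. In particular, \eqref{printed} fails for large $m$.
\end{prop}
\begin{proof}
For $1\leq k\leq m$, let the $k$th {\em diamond} be the union of the triangles $\{v_{k-1},v_k,p_k\}$ and $\{v_k,p_k,q_k\}$. Form $G$ from two copies of this chain of diamonds by identifying their vertices $v_0$. The maximal cliques are $4m$ triangles, and the separators have size $1$ or $2$. By \eqref{binom}, $|A_i|=3|F_{ij}|=|A_j|$ for adjacent cliques, so $o_G=12m$.

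The $k$th diamond has two admissible orientations in which $v_{k-1}$ has no parent, since only the edge $v_kp_k$ is then free. It has three in which $v_k$ has no parent, one for each choice of source on the path $v_{k-1},p_k,q_k$. Admissible orientations of the diamonds combine to an element of $\Omega$ exactly when no vertex has parents in two diamonds. Working outward from $v_0$, we find that $4^m$ orientations give $v_0$ no parent.

Let $U$ be the set of orientations in which $v_0$ has a parent in the first chain. Using the three orientations throughout the first chain and the two throughout the second shows that $|U|\geq6^m$. By symmetry $|\Omega\setminus U|\geq6^m$, so $\min_c\sum(1_U-c)^2\geq6^m/2$. A flip out of $U$ reverses one of two edges at $v_0$ and leaves $v_0$ with no parent. Hence $\cE_{H_G}(1_U)\leq2\cdot4^m$, which gives the bound on $\lambda(H_G)$. On the other hand $\Theta$, $|G|-|T|$, and $\diam(T)$ are all $O(m)$, so the right side of \eqref{printed} is at least an inverse polynomial in $m$.
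\end{proof}

\subsection{A corrected condition for rapid mixing}

Let $N_S$ be the set of all orientations in $\Omega$ in which the clique $S$ is initial. The sets $N_{t_i}\supseteq A_i$ do cover $\Omega$, so it is natural to replace \eqref{og} by
\[ o_G^*=\frac1{w^*}\sum_i|N_{t_i}|\geq1,\qquad\text{where } w^*=\min_{S\text{ a separator}}|N_S|. \]
The sets $N_{t_i}$ need not be products of permutohedra. We handle this by choosing one permutohedron from each at random, so that the chosen ones link up. The construction parallels the description of clique trees by independent local choices~\cite{HL}. We use the Efron--Stein inequality~\cite[Theorem 3.1]{BLM}: if $Y$ is a function of finitely many independent finite random variables, and $Y^{(a)}$ is any function of all but the $a$th of them, then $\Var Y\leq\sum_a\EE(Y-Y^{(a)})^2$.

\begin{thm}\label{general}
For every connected chordal graph with $|T|\geq2$, we have $\lambda(H_G)\geq\gamma/(8\,o_G^*\,|T|^4)$.
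\end{thm}
\begin{proof}
Put $k=|T|$. A {\em node} is a maximal clique or a separator. A {\em branch} is a component $C$ of $G-S$ for some node $S$, and $\partial C\subseteq S$ is its set of outside neighbors.

The maximal cliques meeting $C$ form a subtree of $T$ in which adjacent cliques share a vertex of $C$. It follows that some maximal clique $K\supseteq S$ misses $C$. Let $tt'$ be the edge of $T$ that leaves the subtree toward $K$. Each vertex of $\partial C$ lies in $K$ and in a clique of the subtree, hence in $t\cap t'$. Conversely $t\cap t'$ misses $C$ and is adjacent to $t\cap C$. So $\partial C=t\cap t'$ is a separator, and $C$ is the component of $G-\partial C$ containing $t\setminus t'$. In particular, there are at most $2k-2$ branches.

Let $B_C$ be the set of acyclic orientations of $G[C]$ that have no $v$-structure at a vertex of $C$ when all edges from $\partial C$ point into $C$. For each node $S$,
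\[ N_S=\{\text{linear orders of }S\}\times\prod_{C\text{ a component of }G-S}B_C. \]

{\em The coupling.} Given $b\in B_C$, enlarge $\partial C$ to a maximal clique $M(b)$ by extension steps. At each step choose a component inside $C$, by a fixed rule depending only on the current clique. The first step is possible because $t\setminus t'\subseteq C$, and afterward all common neighbors lie in $C$. By uniqueness of sources, a possible sequence of added vertices occurs exactly when the parents in $C$ of each of them are its predecessors in the sequence. Thus, conditionally on this sequence, a uniform $b$ is uniform on $\prod B_{C'}$, where $C'$ runs over the components of $G[C\setminus M(b)]$. These are again branches.

Take independent uniform $\eta_C\in B_C$ for all branches, and put $M_C=M(\eta_C)$. By induction on $|C|$, obtain $\xi_C$ from $\eta_C$ by replacing its restriction to each such $C'$ with $\xi_{C'}$. Then $\xi_C$ depends only on the variables indexed by subsets of $C$. So the $\xi_C$ for disjoint branches are independent, and by induction each is uniform on $B_C$. For a node $S$, let $z_S$ consist of an independent uniform order of $S$ and the orientations $\xi_C$ of the components of $G-S$. It is uniform on $N_S$.

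Fix $f$ on $\Omega$ and write $\cE=\cE_{H_G}(f)$. For a maximal clique $K$, let $Q_Kf$ be the function on $N_K$ obtained by averaging $f$ over the order of $K$. Lemma~\ref{perm}, applied to each permutohedron, gives
\begin{equation}\label{fiber}
\sum_{N_K}(f-Q_Kf)^2\leq\cE/\gamma.
\end{equation}
Set $Y_K=Q_Kf(z_K)$ for maximal cliques and $Y_S=f(z_S)$ for separators. If $S=\partial C$ and $M=M_C$, then by construction $z_S$ lies in $N_M$ and differs from $z_M$ only in the order of $M$. So $Y_S-Y_M=(f-Q_Mf)(z_S)$. Summing \eqref{fiber} over the possible values of $M$ gives
\begin{equation}\label{link}
\EE(Y_{\partial C}-Y_{M_C})^2\leq\frac{k\,\cE}{\gamma w^*}.
\end{equation}

{\em Connectivity.} The pairs $\{\partial C,M_C\}$ always form a connected graph on the nodes. It suffices to connect each separator $S$ to each maximal clique $K\supseteq S$, and we use downward induction on $|S|$. The component $C$ of $G-S$ containing $K\setminus S$ has $\partial C=S$, so $S$ is joined to $M_C$. Every separator on the path in $T$ from $M_C$ to $K$ contains $S$ and a vertex of $C$, so induction connects $M_C$ to $K$. As there are fewer than $2k$ pairs, \eqref{link} and the triangle inequality give, for all maximal cliques $K$ and $L$,
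\[ \EE(Y_K-Y_L)^2\leq\beta:=\frac{4k^3\cE}{\gamma w^*}. \]

{\em The variance.} If a maximal clique $L$ meets $C$, then $Y_L$ does not depend on $\eta_C$. Choosing one such $L$ for each $C$, the Efron--Stein inequality gives $\Var Y_K\leq(2k-2)\beta$. With $c=\EE Y_{t_1}$, we get $\EE(Y_K-c)^2\leq(2k-1)\beta$. Finally, by \eqref{fiber},
\begin{align*}
\sum_\Omega(f-c)^2&\leq\sum_K\Big(\sum_{N_K}(f-Q_Kf)^2+|N_K|\,\EE(Y_K-c)^2\Big)\\
&\leq\big(k+4k^3(2k-1)\,o_G^*\big)\frac{\cE}{\gamma}\leq8k^4o_G^*\,\frac{\cE}{\gamma}.\qedhere
\end{align*}
\end{proof}

Since $|T|\leq|G|$ and $|\Omega|\leq|G|!$, the lazy edge flip walk mixes in polynomial time whenever $o_G^*$ is polynomially bounded. We have not determined whether $8|T|^4$ can be replaced by $\Theta^3\diam(T)$ in Theorem~\ref{general}.

\begin{thebibliography}{99}

\bibitem{AMP}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
\newblock A characterization of Markov equivalence classes for acyclic digraphs.
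\newblock {\em Ann. Statist.}, 25(2):505--541, 1997.

\bibitem{Ba}
R.~Bacher.
\newblock Valeur propre minimale du laplacien de Coxeter pour le groupe sym\'etrique.
\newblock {\em J. Algebra}, 167(2):460--472, 1994.

\bibitem{BT}
M.~Bernstein and P.~Tetali.
\newblock A note on sampling graphical Markov models.
\newblock arXiv:1705.09717, 2017.

\bibitem{BP}
J.~R.~S. Blair and B.~Peyton.
\newblock An introduction to chordal graphs and clique trees.
\newblock In {\em Graph Theory and Sparse Matrix Computation}, pages 1--29. Springer, 1993.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{DSC}
P.~Diaconis and L.~Saloff-Coste.
\newblock Comparison techniques for random walk on finite groups.
\newblock {\em Ann. Probab.}, 21(4):2131--2156, 1993.

\bibitem{GZ}
G.~R.~W. Greaves and H.~Zhu.
\newblock Spectral gap of biased adjacent-transposition chains.
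\newblock arXiv:2603.26303, 2026.

\bibitem{HJY}
Y.~He, J.~Jia, and B.~Yu.
\newblock Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs.
\newblock {\em J. Mach. Learn. Res.}, 16:2589--2609, 2015.

\bibitem{HL}
C.~Hofer-Temmel and F.~Lehner.
\newblock Clique trees of infinite locally finite chordal graphs.
\newblock {\em Electron. J. Combin.}, 25(2):P2.9, 2018.

\bibitem{JSTV}
M.~Jerrum, J.-B. Son, P.~Tetali, and E.~Vigoda.
\newblock Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains.
\newblock {\em Ann. Appl. Probab.}, 14(4):1741--1765, 2004.

\bibitem{Ka}
M.~Kassabov.
\newblock Subspace arrangements and property T.
\newblock {\em Groups Geom. Dyn.}, 5(2):445--477, 2011.

\bibitem{Kn}
S.~Knabe.
\newblock Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets.
\newblock {\em J. Statist. Phys.}, 52:627--638, 1988.

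\bibitem{MR}
N.~Madras and D.~Randall.
\newblock Markov chain decomposition for convergence rate analysis.
\newblock {\em Ann. Appl. Probab.}, 12(2):581--606, 2002.

\bibitem{WBL}
M.~Wien\"obst, M.~Bannach, and M.~Li\'skiewicz.
\newblock Polynomial-time algorithms for counting and sampling Markov equivalent DAGs.
\newblock In {\em Proceedings of the 35th AAAI Conference on Artificial Intelligence}, 2021. arXiv:2012.09679.

\end{thebibliography}

\end{document}
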